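# Eliminating One More Typing Premise from a Translated LF Specification Can Save a Tower of Backchaining Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Specifications in the Edinburgh Logical Framework (LF) can be executed by translating them into higher-order hereditary Harrop formulas. The translation gives each quantified variable a typing premise, and Southern and Nadathur delete the premises of the variables they call strict. We ask how much further deletions can save, counting backchaining steps for closed atomic queries over a fixed signature. We exhibit a signature of order three with a premise that strictness retains although it is redundant in every valid context. Deleting it lowers the cost of certain queries of size $O(n)$ from a tower of $n$ twos to $2n+1$. We prove matching upper bounds for correct deletions in which each unchecked argument is determined by the goal and the other arguments. For these, the largest possible saving over strictness is nil at order zero, doubly exponential at order one, triply exponential at order two, and a tower of linear height from order three on. If unchecked arguments need not be determined, there is no computable bound. We also show that the rule with which Southern and Nadathur extended strictness deletes nothing new below order two, and can save a triple exponential at order two.

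## 1 Introduction

LF represents the judgments of a formal system as dependent types, and derivations as the objects that inhabit them [5]. A signature can therefore be run as a logic program: a query is a type, and an answer is an inhabitant. Inhabitants are highly repetitive, because each rule application lists the values of all its schematic variables.

The logic of higher-order hereditary Harrop (*hohh*) formulas supports a similar style of programming over simply typed terms. To express an LF signature in it, one replaces each dependent quantifier by an ordinary quantifier and a premise that checks the type of its instance. The repetition in LF objects then becomes repeated work in proof search.

Felty and Miller first encoded LF in this logic [4]. Snow, Baelde and Nadathur adapted the encoding to proof search and deleted the premises of variables that occur as patterns in a clause head [11, 12]. For list concatenation, this turns a quadratic computation into a linear one. Southern and Nadathur enlarged the criterion with a *context rule*, which inspects the types of variables already known to be strict [13, 14]. They left open whether that rule brings real savings. Related criteria are used to shorten proof terms [8, 10], and Pfenning and Schürmann use strictness as a syntactic test for injectivity [9]. We know of no earlier bound on the savings that these criteria miss.

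This paper supplies such bounds. The *order* of a signature is the largest order of a variable on which a type or kind depends. Thus first-order specifications have order 0, and the usual encodings of binding have order 1. We call a deletion *injective* if the unchecked argument is determined by the goal and the other arguments. There are four contributions.

1. At order 3, deleting one redundant, injective premise from the translation of [13] can reduce the number of backchaining steps from a tower of height $n$ to $2n+1$ (Theorem 5).
2. For correct injective deletions, we determine the largest possible saving over that translation at every order, up to a constant factor in the argument of the bound (Theorems 5, 6 and 13). Here $N$ is the size of the query plus the number of steps after the deletions.

   | Order | 0 | 1 | 2 | $\ge 3$ |
   |---|---|---|---|---|
   | Steps that [13] may need | no extra steps | $2^{2^{\Theta(N)}}$ | $2^{2^{2^{\Theta(N)}}}$ | tower of height $\Theta(N)$ |

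3. The context rule makes only injective deletions. It adds none at orders 0 and 1, while at order 2 it can save a triple exponential (Theorem 8).
4. Correct deletions that are not injective can save more than any computable function (Proposition 14).

All the cost bounds concern a fixed signature and closed atomic queries. They count inference steps, and not the time spent on matching or normalization.

Section 2 describes the translations in a common notation, and Section 3 constructs the examples. Section 4 analyzes the context rule. Section 5 proves the upper bounds, Section 6 shows that they need a hypothesis such as injectivity, and Section 7 concludes.

## 2 Logical Framework and Its Translations

### 2.1 Terms and Types

We use canonical LF expressions without annotations on abstractions; these can be restored as in [13, §6]. Objects are then simply typed terms over one base type $o$, in $\eta$-long $\beta$-normal form $\lambda\vec u.\,h\,t_1\ldots t_m$. Other expressions abbreviate their long normal forms. In particular, a substitution $t[\theta]$ includes normalization.

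A type is either a *base type* $a\,t_1\ldots t_m$ or has the form $\Pi x{:}A.B$. Its *target* is the base type that follows its $\Pi$-prefix. Replacing base types by $o$ gives its simple type. All substitutions respect simple types, but they need not respect LF types.

We put $\mathrm{ord}(o)=0$ and $\mathrm{ord}(\sigma\to\tau)=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\tau))$. The order of a signature is the largest order of a $\Pi$-bound variable that occurs in its scope, in any of its types or kinds. It is 0 if there is no such variable.

We view terms and base types as trees whose nodes are their heads. The size $|t|$ is the number of nodes, and the depth $d(t)$ is the number of nodes on a longest branch. Let $\exp_0(n)=n$, $\exp_{j+1}(n)=2^{\exp_j(n)}$ and $\mathrm{tower}(n)=\exp_n(1)$.

The following fact is a consequence of the standard bounds on reduction length [2], since a reduction step at most squares the size of a term.

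**Fact 1.** *For each $r$ there is an $h$ such that every simply typed term with $m$ symbols, all of whose subterms have order at most $r$, has a $\beta$-normal form with at most $\exp_h(m)$ symbols.*

### 2.2 Translations as Markings

Fix a valid signature $\Sigma$. The type of an object constant is a *clause*. In a clause $\Pi x_1{:}B_1\ldots\Pi x_m{:}B_m.P$ with target $P$, the variables $x_j$ are *positive*. The variables in the prefix of each $B_j$ are *negative*, and their types are again clauses. Proof search instantiates positive variables and treats negative ones as new constants.

The *parameters* of a clause are the positive variables of enclosing clauses that are in scope. Its *flexible* variables are its parameters together with $x_1,\ldots,x_m$.

A *marking* $\mu$ is a set of positive binders in $\Sigma$. It describes the translation in which the typing premises of those binders are replaced by $\top$. Marks persist under substitution. Goal-directed *hohh* derivations from the translated program correspond step by step to derivations with two rules:

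$$
\frac{\Gamma,x{:}A\vdash_\mu t:B}{\Gamma\vdash_\mu\lambda x.t:\Pi x{:}A.B}\ \textit{abs}
\qquad
\frac{\Gamma\vdash_\mu t_j:B_j[\vec t/\vec x]\quad\text{for each unmarked }x_j}{\Gamma\vdash_\mu h\,\vec t:P[\vec t/\vec x]}\ \textit{backchain}
$$

In the second rule, $h:\Pi\vec x{:}\vec B.P$ belongs to $\Sigma$ or $\Gamma$. A marked argument may be any term over $\Sigma$ and $\Gamma$ of the right simple type.

We write $\vdash$ when nothing is marked. For valid contexts and types this is LF typing [11, Theorem 1]. We also use the fact that substituting well-typed objects into a valid type gives a valid type [5].

The *cost* of a derivation is its number of *backchain* steps. An unmarked derivation for $M$ costs exactly $|M|$, and adding marks only removes subderivations. A *query* is a closed valid base type $Q$. We write $\mathrm{cost}_\mu(Q)$ for the least cost of a derivation of $\vdash_\mu M:Q$, over all $M$.

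A marking is *correct* if $\Gamma\vdash_\mu M:A$ implies $\Gamma\vdash M:A$ in every valid extension of $\Sigma$, for all valid $\Gamma$ and $A$. Here $\Gamma$, $A$ and the new declarations carry no marks.

### 2.3 Strictness, Redundancy and Injectivity

Let $\Delta$ be a list of declarations. An occurrence of $x$ in a base type $P$ is *direct for $\Delta$* if its arguments are distinct variables bound by $\lambda$ within $P$, and no head above it is declared in $\Delta$. The strictness relation of [13] is generated by the following rules, the last of which is the context rule.

$$
\frac{x\text{ has an occurrence in }P\text{ direct for }\Delta}{\Delta;x\sqsubset P}\ \text{APP}
\qquad
\frac{\Delta,y{:}B;x\sqsubset A}{\Delta;x\sqsubset\Pi y{:}B.A}\ \text{PI}
$$

$$
\frac{\Delta_1;x\sqsubset B\qquad\Delta_1,y{:}B,\Delta_2;y\sqsubset A}{\Delta_1,y{:}B,\Delta_2;x\sqsubset A}\ \text{CTX}
$$

Consider a clause $\Pi\vec x{:}\vec B.P$, and let $\Delta$ declare its flexible variables. The variable $x_j$ is *strict* if $\Delta;x_j\sqsubset P$, and *direct* if APP alone shows this. Marking the strict variables gives the translation $\mathsf{str}$ of [13]. Marking the direct ones gives the translation $\mathsf{dir}$ of [11].

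The translation printed in [13] leaves $x_j$ and the parameters out of $\Delta$. We include them because an occurrence beneath an instantiated head can disappear. None of our examples is affected by this choice.

Strictness approximates two semantic properties.

- The variable $x_j$ is *injective* if $P[\theta]\ne P[\theta']$ whenever $\theta$ and $\theta'$ are substitutions for the flexible variables that differ at $x_j$ and nowhere else. Their ranges may contain arbitrary variables.
- When the clause is the type of a constant, $x_j$ is *redundant* if, in every valid extension of $\Sigma$ and every valid $\Gamma$, the validity of $P[\vec t/\vec x]$ implies $\Gamma\vdash t_j:B_j[\vec t/\vec x]$.

Redundancy is the property by which [13] justifies its deletions, and the same justification applies to ours.

**Lemma 2.** *A marking of redundant variables is correct.*

*Proof.* Use induction on a derivation whose context and type are valid. The rule *abs* preserves validity. For *backchain*, consider the arguments from left to right. A marked argument is well typed by redundancy. For an unmarked argument, the earlier ones are well typed, so $B_j[\vec t/\vec x]$ is valid and the induction hypothesis applies. ∎

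## 3 Improving on Strictness

The signatures in this section contain types $i$ and $\mathit{nat}$, and constants $p,q:i$, $z:\mathit{nat}$ and $s:\mathit{nat}\to\mathit{nat}$. Let $\tau_0=i$ and $\tau_{j+1}=\tau_j\to\tau_j$, so that $\tau_j$ has order $j$. We write $\overline n$ for the Church numeral $\lambda f\,y.f^n y$ of type $\tau_2$ or $\tau_3$.

Applying $\overline n:\tau_3$ to $\overline2:\tau_2$ gives $\overline{2^n}:\tau_2$. To repeat this operation we must lift the result back to $\tau_3$. No fixed simply typed term can do so, since iterating it would contradict Fact 1. We shall make the matching of a clause head perform the lifting. The head must encode its variable faithfully enough to make type checking redundant, yet the encodings of numerals must be obtainable by iteration at the base type.

### 3.1 An Encoding That Reflects Typing

Let $F:\tau_2$ and $c:i\to i\to i$ be variables, and define

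$$K=\lambda g\,y.\;c\;y\;(c\;(g\,p)\;(g\,q)),\qquad E=\lambda w.\;c\;(c\,p\,w)\;(c\,q\,w).$$

Write $X^*$ for $X[K/F]$. This operation preserves every node not headed by $F$, and

$$(F\,(\lambda u.t_1)\,t_2)^*=c\;t_2^*\;(c\;t_1^*[p/u]\;t_1^*[q/u]).\tag{1}$$

Thus a binder is represented by two of its instances. The use of first-order trees to encode higher types injectively goes back to Statman's reducibility results [1]. Here we also need the encoding to reflect dependent typing.

Let $U$ be a set of variables of base type, and let $\beta:U\to\{p,q\}$. We write $X^\beta$ for $X^*[\beta]$. For a context $\Theta$, we form $\Theta^\beta$ by dropping the declarations of $U$ and transforming the remaining types.

**Lemma 3.** *Let $t$ and $t'$ be terms of the same simple type, or base types, in which $c$ does not occur. If $t^\beta=t'^\beta$ for every $\beta$, then $t=t'$.*

*Proof.* The substitutions $\beta$ only relabel leaves, and a label is determined by its images under all of them. Indeed, a label outside $U$ has a constant image, while a variable in $U$ does not, and any two variables in $U$ are separated by some $\beta$. Hence $t^*=t'^*$.

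We deduce $t=t'$ by induction on $t$, after removing common abstractions. If the head of $t$ is not $F$, then $t^*$ has that same head, which is not $c$. So $t'$ has it too, and the induction hypothesis applies to the arguments.

If $t=F\,(\lambda u.t_1)\,t_2$, then $t'^*$ has head $c$, and so $t'=F\,(\lambda u.t_1')\,t_2'$. By (1), $t_2^*=t_2'^*$, and $t_1^*$ and $t_1'^*$ agree under both $[p/u]$ and $[q/u]$. The observation about labels gives $t_1^*=t_1'^*$. The induction hypothesis finishes the proof. ∎

The next lemma holds over any extension of the signature and needs no validity assumptions.

**Lemma 4.** *Let $\Theta$ be a context that assigns type $i$ to the variables in $U$ and does not declare $F$. Let $A$ be a type and $t$ a term of the corresponding simple type. Suppose that $c$ occurs in none of $\Theta$, $A$ and $t$. If*

$$c{:}i\to i\to i,\ \Theta^\beta\vdash t^\beta:A^\beta\quad\text{for every }\beta,$$

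*then $F{:}\tau_2,\Theta\vdash t:A$.*

*Proof.* Use induction on $t$, for all $\Theta$, $U$ and $A$.

*The term is $\lambda u.t_1$.* Then $A=\Pi u{:}B.C$. Invert *abs* and apply the induction hypothesis with $\Theta,u{:}B$ and the same $U$.

*The term is a variable in $U$.* Then $t^\beta$ is $p$ or $q$. So $A^\beta=i$, and hence $A=i$.

*The term is $h\,\vec t$ with $h\notin U\cup\{F\}$.* Let $\Pi\vec v{:}\vec B.P$ be the type of $h$. Inverting *backchain* and commuting substitutions gives, for every $\beta$,

$$t_j^\beta:(B_j[\vec t/\vec v])^\beta\qquad\text{and}\qquad(P[\vec t/\vec v])^\beta=A^\beta.$$

The induction hypothesis gives $t_j:B_j[\vec t/\vec v]$, and Lemma 3 gives $P[\vec t/\vec v]=A$. Now apply *backchain*.

*The term is $F\,(\lambda u.t_1)\,t_2$.* By (1) and the type of $c$, we have $A=i$. Also, $t_2^\beta$, $t_1^\beta[p/u]$ and $t_1^\beta[q/u]$ have type $i$ for every $\beta$. Apply the induction hypothesis to $t_2$, and to $t_1$ with $\Theta,u{:}i$ and $U\cup\{u\}$. The rules *abs* and *backchain* then give $t:i$. ∎

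### 3.2 A Premise That Costs a Tower

Consider the following declarations, which form a signature of order 3.

$$
\begin{aligned}
\mathit{num}&:\mathit{nat}\to\tau_2\to\mathit{type}\\
\mathit{code}&:\mathit{nat}\to((i\to i\to i)\to\tau_2)\to\mathit{type}\\
\mathit{stop}&:\Pi N{:}\tau_2.\ \mathit{num}\;z\;N\\
\mathit{down}&:\Pi m{:}\mathit{nat}.\Pi N{:}\tau_2.\ \mathit{code}\;m\;(\lambda c\,g\,y.\,c\,y\,(N\,E\,(c\,(g\,p)\,(g\,q))))\to\mathit{num}\;(s\,m)\;N\\
\mathit{lift}&:\Pi m{:}\mathit{nat}.\Pi x{:}\tau_3.\ \mathit{num}\;m\;(x\,\overline2)\to\mathit{code}\;m\;(\lambda c\,g\,y.\,x\,K\,g\,y)
\end{aligned}
$$

The displayed abstractions bind the variable $c$ in $K$ and $E$.

The strict variables are those named $m$ and $N$. The variable $x$ is not direct, because $K$ is not a variable. Nor does CTX apply to it, since the type of $m$ does not contain $x$. Let $\mu$ be $\mathsf{str}$ with $x$ added, and let $Q_n=\mathit{num}\;(s^nz)\;\overline2$, a query of size $n+5$.

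**Theorem 5.** *Every variable marked by $\mu$ is redundant and injective, so $\mu$ is correct. For all $n\ge1$,*

$$\mathrm{cost}_\mu(Q_n)=2n+1\qquad\text{and}\qquad\mathrm{cost}_{\mathsf{str}}(Q_n)\ge\mathrm{tower}(n).$$

*Proof.* Both properties are immediate for $m$ and $N$.

Instantiate $x$ by an arbitrary term $\lambda F\,g\,y.t$. The second argument of the target of *lift* becomes $\lambda c\,g\,y.t^*$, where $c$ does not occur in $t$ because substitution avoids capture. Lemma 3 with $U=\emptyset$ shows that $x$ is injective.

If the instantiated target is valid in $\Gamma$, then $t^*$ has type $i$ in the context $c{:}i\to i\to i,\Gamma,g{:}\tau_1,y{:}i$. Lemma 4 gives $\Gamma\vdash\lambda F\,g\,y.t:\tau_3$. So $x$ is redundant, and $\mu$ is correct by Lemma 2.

To compute the costs, put $W_j=c\,(K^jg\,p)\,(K^jg\,q)$. Then $K^{j+1}g\,y=c\,y\,W_j$, and therefore $W_{j+1}=E\,W_j$. It follows that

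$$\overline{j+1}\;K\,g\,y=c\;y\;(\overline j\;E\;(c\,(g\,p)\,(g\,q))),\tag{2}$$

where the numeral on the left has type $\tau_3$ and the one on the right has type $\tau_2$.

A goal $\mathit{num}\;(s\,m)\;\overline j$ can be solved only by *down* followed by *lift*. By (2) and injectivity, the only possible instance of $x$ is $\overline{j+1}$. The next goal is thus $\mathit{num}\;m\;\overline{2^{j+1}}$. Under $\mu$, the derivation consists of $n$ such pairs of steps and one use of *stop*.

The successive numerals satisfy $j_0=2$ and $j_{l+1}=2^{j_l+1}$, so $j_{n-1}\ge\mathrm{tower}(n)$. Under $\mathsf{str}$, the last use of *lift* must also derive $\overline{j_{n-1}+1}:\tau_3$. No binder in $\tau_3$ is marked, so this takes one step for each node of the numeral. ∎

### 3.3 Signatures of Lower Order

**Theorem 6.** *For $k=1,2$ there are a signature of order $k$, queries $Q_n$ of size $O(n)$, and a marking $\mu$ of redundant, injective variables that adds one variable to $\mathsf{str}$, such that $\mathrm{cost}_\mu(Q_n)=n+2$ and $\mathrm{cost}_{\mathsf{str}}(Q_n)\ge\exp_{k+1}(n)$.*

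*Proof.* Declare $\mathit{br}:i\to i\to i$ and put $L=\lambda v.\mathit{br}\,v\,v$. For $k=1$, let $H=N$ and $S=L$. For $k=2$, let $H=N\,L$ and $S=\overline2$. Add the declarations

$$
\begin{aligned}
\mathit{pair}&:i\to i\to\mathit{type}\\
\mathit{it}&:\mathit{nat}\to\tau_k\to\mathit{type}\\
\mathit{two}&:\Pi x{:}\tau_1.\ \mathit{pair}\,(x\,p)\,(x\,q)\\
\mathit{base}&:\Pi N{:}\tau_k.\ \mathit{pair}\,(H\,p)\,(H\,q)\to\mathit{it}\;z\;N\\
\mathit{step}&:\Pi m{:}\mathit{nat}.\Pi N{:}\tau_k.\ \mathit{it}\;m\;(\lambda v.N\,(N\,v))\to\mathit{it}\;(s\,m)\;N.
\end{aligned}
$$

The variable $x$ is not strict, since $p$ and $q$ are constants. For an instance $\lambda u.t$ of $x$, apply Lemmas 3 and 4 with $U=\{u\}$ and with $F$ and $c$ fresh. They show that $x$ is injective and redundant. Let $\mu$ mark it in addition to the variables $m$ and $N$.

The query $Q_n=\mathit{it}\;(s^nz)\;S$ forces $n$ uses of *step*, followed by *base* and *two*. At that point $N$ is the $2^n$-fold composite of $S$, so $x$ must be the $\exp_k(n)$-fold composite of $L$. This term has at least $\exp_{k+1}(n)$ nodes, and $\mathsf{str}$ checks every one. ∎

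## 4 Analyzing the Context Rule

Our upper bounds concern injective markings. To apply them to extensions of $\mathsf{str}$, we must show that the context rule preserves injectivity. We do this by describing how the rule extracts a variable from the target of a clause.

Let $\Sigma$ have order at most $k$, and fix a clause with target $P$ and set of flexible variables $V$. Call a variable *local* if it is neither in $V$ nor a negative variable in whose scope the clause lies. We name bound variables so that they are local, and keep local variables out of the ranges of substitutions for $V$. Let $R$ be the least set of terms satisfying the following conditions.

1. The arguments of $P$ and the parameters belong to $R$.
2. For local $u$, we have $t\in R$ if and only if $\lambda u.t\in R$.
3. If $h\,\vec t\in R$ and $h\notin V$, then each $t_j\in R$.
4. If $C$ contains no variable of $V$, the variables $\vec w$ have order at most $k$, and each $t_j\in R$, then $C[\vec t/\vec w]\in R$.

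By condition 2, $R$ is closed under renaming of local variables.

**Lemma 7.** *Every strict variable of the clause belongs to $R$.*

*Proof.* Call a type or kind *generated* if it has the form $C[\vec t/\vec w]$ with $C$, $\vec t$ and $\vec w$ as in condition 4, and every $\Pi$-bound variable of $C$ that occurs in its scope has order at most $k$. Three observations follow from this definition.

- The types and kinds of constants are generated. So are the types of the negative variables in scope, by taking the parameters for $\vec t$.
- If $\Pi v{:}B.A$ is generated, then so are $B$, $A$, and $A[t/v]$ for $t\in R$. For the last, add $t/v$ to the substitution if $v$ occurs.
- The arguments of a generated base type belong to $R$.

We prove the following claim for each judgment $\Delta;x\sqsubset A$ in a strictness derivation, by induction on that derivation: *if the arguments of the target of $A$ are in $R$, then so are $x$ and the arguments of the target of the type of $x$.* In every such judgment $A$ is well formed, and each of its free variables is either declared in $\Delta$ or a negative variable in whose scope the clause lies.

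*The last rule is PI.* The target is unchanged, so the induction hypothesis applies.

*The last rule is CTX.* Apply the induction hypothesis to the second premise and then to the first.

*The last rule is APP.* Follow the path from an argument of $A$ to the direct occurrence $x\,\vec y$. Each head above that occurrence is a constant, a negative variable in scope, or a variable bound on the path. By conditions 2 and 3, every term on the path is in $R$, as are the arguments of those heads. By the first two observations, every term on the path is checked against a generated type, and the variables bound along it receive generated types.

Thus $x\,\vec y\in R$, and so $x=\lambda\vec y.x\,\vec y\in R$. If $x$ has type $\Pi\vec v{:}\vec B.P'$, then $P'[\vec y/\vec v]$ is generated, and its arguments are in $R$. The variables $\vec y$ are distinct and do not occur in the type of $x$. Renaming them shows that the arguments of $P'$ are in $R$.

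This proves the claim. The lemma follows by condition 1. ∎

**Theorem 8.**

*(a) Every strict variable is injective.*

*(b) In a signature of order at most 1, every strict variable is direct.*

*(c) There are a signature of order 2 and queries $Q_n$ of size $O(n)$ with $\mathrm{cost}_{\mathsf{str}}(Q_n)=n+2$ and $\mathrm{cost}_{\mathsf{dir}}(Q_n)\ge\exp_3(n)$.*

*Proof.* (a) For each $t\in R$, the term $t[\theta]$ is determined by $P[\theta]$ and the values of the parameters. This follows by induction on $R$, using $(h\,\vec t)[\theta]=h\,(\vec t[\theta])$ for condition 3 and $C[\vec t/\vec w][\theta]=C[\vec t[\theta]/\vec w]$ for condition 4. Now apply Lemma 7.

(b) Take $k=1$, and let $x$ be strict. By (a), $x$ occurs in $P$, so it has order at most 1. Call an occurrence of $x$ *good* if no head above it is in $V$ and its arguments are distinct local variables. We show by induction on $R$ that if a member of $R$ has a good occurrence of $x$, then so does $P$. This suffices, since $x\in R$ and a good occurrence in $P$ is direct.

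Conditions 1 to 3 are immediate. For condition 4, we show by induction on $C$ that a good occurrence in $C[\vec t/\vec w]$ yields one in some $t_j$. Abstractions can be ignored. If the head of $C$ is not among $\vec w$, pass to the argument containing the occurrence.

Otherwise $C=w_j\,\vec C$ and $t_j=\lambda\vec u.b$, where $\vec u$ have base type. The result is $b$ with the terms $C_l[\vec t/\vec w]$ inserted at the leaves $u_l$. If the occurrence lies within an inserted term, use the inner induction hypothesis. If not, it comes from an occurrence $x\,\vec N$ in $b$ with the same heads above it. The insertion turns the base terms $\vec N$ into distinct local variables, so they were distinct local variables already. That occurrence is good in $t_j$.

(c) Take the signature of Theorem 6 for $k=2$, and replace *pair* and *two* by

$$
\begin{aligned}
\mathit{box}&:\tau_1\to\mathit{type}\\
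\mathit{all}&:\Pi f{:}\tau_1.\ \mathit{box}\,f\\
\mathit{view}&:\Pi e{:}\tau_2.\ \mathit{box}\,(e\,(\lambda v.v))\to\mathit{type}\\
\mathit{fin}&:\Pi x{:}\tau_1.\Pi y{:}\mathit{box}\,x.\ \mathit{view}\,(\lambda w\,u.x\,(w\,u))\,y.
\end{aligned}
$$

These declarations simplify the motivating example of [13]. Change the premise of *base* to $\mathit{view}\,(\lambda w\,u.H\,(w\,u))\,(\mathit{all}\,H)$.

In *fin*, the variable $y$ is direct, so $x$ is strict by CTX, although it is not direct. The same queries therefore cost $n+2$ under $\mathsf{str}$. By (a), $x$ must be instantiated by the final value of $H$. Checking that term costs at least $\exp_3(n)$ under $\mathsf{dir}$. ∎

## 5 Bounding the Improvement

An injective occurrence may be arbitrarily complicated, and we have no description of its inverse. We nevertheless show that it cannot hide a large argument in a small goal. Up to order 2, it cannot hide a deep argument in a shallow goal either.

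### 5.1 What Injectivity Implies

Let $\star$ be a fresh variable of type $o$. Write $t\sqsubseteq t'$ if $t$ results from replacing some subterms of $t'$ of type $o$ by $\star$.

**Lemma 9.** *If $t\sqsubseteq t'$, then $C[t/x]\sqsubseteq C[t'/x]$, and $t[\theta]\sqsubseteq t'[\theta]$ for each $\theta$ that leaves $\star$ fixed.*

*Proof.* In $t'$, wrap each replaced subterm in a fresh variable $w:o\to o$. Substituting $\lambda v.v$ for $w$ recovers $t'$, while substituting $\lambda v.\star$ gives $t$. These substitutions commute with the two operations in the statement. Finally, $X[\lambda v.\star/w]\sqsubseteq X[\lambda v.v/w]$ for every normal $X$. ∎

In the next two lemmas, $x$ is an injective variable of a clause with target $P$, and $\theta$ is any substitution for the flexible variables.

**Lemma 10.** $|\theta(x)|\le|P[\theta]|$.

*Proof.* Put $N=|\theta(x)|$. Restoring one node at a time gives a chain of distinct terms

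$$\lambda\vec u.\star=t_0\sqsubseteq t_1\sqsubseteq\cdots\sqsubseteq t_N=\theta(x).$$

Use these in turn as the value of $x$, keeping the other values fixed. The resulting instances of $P$ form a chain by Lemma 9, and they are distinct by injectivity. Each of the $N$ steps therefore increases the number of nodes other than $\star$. ∎

**Lemma 11.** *Suppose that the flexible variables occurring in $P$ have order at most 2, and that $x$ occurs $e$ times in $P$. Then $d(\theta(x))\le e\cdot d(P[\theta])+1$.*

*Proof.* Put $D=d(P[\theta])$. Choose $P^\circ\sqsubseteq P$ minimal such that $P^\circ[\theta]=P[\theta]$.

*Evaluating one occurrence.* Consider an occurrence $y\,\vec A$ in $P^\circ$ with $y$ flexible. Write $\theta(y)=\lambda\vec f.b$ and $A_j[\theta]=\lambda\vec u.a_j$. By the assumption on orders, the variables $\vec u$ have base type. The *value* of a node of $b$ is the subterm at that node, with $\vec A[\theta]$ substituted for $\vec f$. The value of a node headed by $f_j$ is thus $a_j$ with the values of its children inserted for $\vec u$.

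Say that the root of $b$ is *reached*. The $l$-th child of a reached node is reached unless that node has some head $f_j$ and $u_l$ does not occur in $a_j$. Call the edge to that child *silent* if the head is $f_j$ and $a_j=u_l$. These notions depend on the occurrence, and they have two immediate properties.

- The value of a reached child is a subterm of the value of its parent. It is a proper subterm unless the edge is silent.
- The value of the root is unaffected by changing an unreached subtree. It is also unaffected by changing $A_j$, if $f_j$ heads no reached node.

*Every subterm $t$ of $P^\circ$ satisfies $d(t[\theta])\le D$.* We argue downwards from the root. The step through a head that is not flexible is clear. At $y\,\vec A$, an argument whose body is $\star$ has depth 1. For any other argument $A_j$, minimality of $P^\circ$ implies that $f_j$ heads a reached node. The value of this node has depth at least $d(a_j)$ and is a subterm of $(y\,\vec A)[\theta]$. Hence $d(A_j[\theta])\le D$.

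*Shortening a long branch.* Fix a longest branch of $\theta(x)$. For an occurrence of $x$ in $P^\circ$, call an edge of this branch *active* if its source is reached and it is not silent. The reached nodes form an initial segment of the branch, and each active edge within that segment lowers the depth of the value. So each occurrence has at most $D$ active edges, including the one that leaves the segment.

Suppose that $d(\theta(x))>eD+1$. Then some edge is active for no occurrence. If its source is never reached, replace the subtree at the source by $\star$. Otherwise the edge is silent for some occurrence, so its source has a head $f_j$ and binds no variables in its children. In that case replace the subtree at the source by the subtree at the child.

Let $\theta'$ be the resulting substitution, which differs from $\theta$ exactly at $x$. For each occurrence $x\,\vec A$ in $P^\circ$, the chosen edge is silent or has an unreached source. Therefore $\theta'(x)\,\vec A[\theta]=\theta(x)\,\vec A[\theta]$. Induction on subterms now gives $P^\circ[\theta']=P^\circ[\theta]=P[\theta]$.

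This expression contains no $\star$, and $P^\circ[\theta']\sqsubseteq P[\theta']$ by Lemma 9. Hence $P[\theta']=P[\theta]$, contradicting injectivity. ∎

### 5.2 Accumulating the Bounds

Consider a derivation for a query $Q$. Every type in it, apart from $Q$, has the form $B[\sigma]$, up to renaming of negative variables. Here $B$ is part of a type in $\Sigma$, and $\sigma$ instantiates the positive variables in scope. The simple types of all heads are parts of simple types from $\Sigma$. Their arities are therefore bounded by a constant $\alpha\ge2$, and every term satisfies $|t|\le\alpha^{d(t)}$.

**Lemma 12.** *Let $\|\cdot\|$ be size or depth. Let $f$ be monotone with $f(r)\ge r$, and suppose that the following hold for $r\ge2$.*

1. *If $P$ is a base type in $\Sigma$ and the values of $\sigma$ have measure at most $r$, then $\|P[\sigma]\|\le f(r)$.*
2. *If $x$ is marked in a clause with target $P$ and $\|P[\theta]\|\le r$, then $\|\theta(x)\|\le f(r)$.*
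3. *If each $\|t_j\|\le r$, then $\|h\,\vec t\|\le f(r)$.*

*If $\vdash_\mu M:Q$ has a derivation of cost $n$, then $\|M\|\le f^{3n}(\|Q\|+1)$.*

*Proof.* Call a judgment *$r$-bounded* if its type and the types in its context have the form $B[\sigma]$, with all values of $\sigma$ of measure at most $r$. We also allow the type $Q$ when $\|Q\|\le r$. We show by induction that if an $r$-bounded judgment has a derivation of cost $n$, then its term has measure at most $f^{3n}(r)$.

*The last rule is abs.* The premise is $r$-bounded, and its term has the same measure.

*The last rule is backchain.* The goal has measure at most $f(r)$, so the marked arguments have measure at most $f^2(r)$. Let the premises, from left to right, have costs $n_1,n_2,\ldots$, whose sum is $n-1$. The type of a premise depends only on parameters and earlier arguments. Successive uses of the induction hypothesis show that premise $l$ is $f^{2+3(n_1+\cdots+n_{l-1})}(r)$-bounded, and that its term has measure at most $f^{2+3(n_1+\cdots+n_l)}(r)$. All arguments thus have measure at most $f^{3n-1}(r)$, and condition 3 completes the proof. ∎

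**Theorem 13.** *Let $\mu$ be a correct marking of injective variables in a signature of order $k$. There is a constant $\kappa$, depending only on the signature, such that every inhabited query $Q$, with $N=\mathrm{cost}_\mu(Q)+|Q|$, satisfies*

$$
\mathrm{cost}_{\mathsf{str}}(Q)\le
\begin{cases}
\mathrm{cost}_\mu(Q)&\text{if }k=0,\\
\exp_2(\kappa N)&\text{if }k=1,\\
\exp_3(\kappa N)&\text{if }k=2,\\
\mathrm{tower}(\kappa N)&\text{if }k\ge3.
\end{cases}
$$

*For $k\ge1$, the same bounds hold with any other marking in place of $\mathsf{str}$.*

*Proof.* *The order is 0.* An injective variable must occur in the target. No flexible variable there has arguments, so the occurrence is direct. Hence $\mu\subseteq\mathsf{str}$.

For the other cases, take a derivation of $\vdash_\mu M:Q$ of least cost $n$. By correctness, $M$ has an unmarked derivation of cost $|M|$. It is therefore enough to bound $|M|$. Below, $a$ denotes a sufficiently large constant depending on the signature.

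*The order is 1.* If $\sigma$ replaces variables of order at most 1 by terms of depth at most $r$, then

$$d(C[\sigma])\le r\cdot d(C),\tag{3}$$

because each node of $C$ contributes at most $r$ nodes to a branch. With Lemma 11, this lets us apply Lemma 12 to depth with $f(r)=ar$. We obtain $d(M)\le a^{3n}(|Q|+1)$, and hence $|M|\le\exp_2(\kappa N)$.

*The order is 2.* If $\sigma$ replaces variables of order at most 2 by terms of depth at most $r\ge2$, then $d(C[\sigma])\le r^{d(C)}$. We prove this by induction on $C$. At a head that is not replaced, use $1+r^{d(C)-1}\le r^{d(C)}$. At a replaced head, arguments of order at most 1 and depth at most $r^{d(C)-1}$ are substituted into a body of depth at most $r$, so (3) applies.

Lemmas 11 and 12 now apply with $f(r)=r^a$. They give $d(M)\le(|Q|+1)^{a^{3n}}$, and hence $|M|\le\exp_3(\kappa N)$.

*The order is at least 3.* We use size as the measure. If the values of $\sigma$ have size at most $r$, then each argument of $P[\sigma]$ is the normal form of a term with $O(r)$ symbols whose subterms have bounded order. Fact 1 gives condition 1 of Lemma 12 with $f=\exp_a$. Lemma 10 gives condition 2, and bounded arity gives condition 3. Thus

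$$|M|\le\exp_{3an}(|Q|+1)\le\mathrm{tower}(\kappa N).\qquad∎$$

By Theorem 8(a), this result covers every correct extension of $\mathsf{str}$ by injective variables. Theorems 5 and 6 match its bounds up to the value of $\kappa$. For $k>3$, add an unused declaration of order $k$ to the signature of Theorem 5. In particular, 3 is the least order at which such an extension can give a non-elementary saving.

## 6 Going Beyond Injectivity

A variable that is absent from the target may still be constrained by the remaining premises. The use of other premises to justify an omission is discussed in [10, 12]. Combining it with the familiar encoding of Diophantine equations by Church numerals [3] shows that correctness alone gives no bound.

**Proposition 14.** *There are a signature of order 2, a correct marking $\mu\supseteq\mathsf{str}$, and a set of queries on which $\mathrm{cost}_\mu$ is constant while $\mathrm{cost}_{\mathsf{str}}$ has no computable bound in the size of the query.*

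*Proof.* There are polynomials $g_1,g_2$ with natural coefficients for which

$$S=\{a\in\mathbb N\mid\exists\vec x\in\mathbb N^m.\ g_1(a,\vec x)=g_2(a,\vec x)\}$$

is undecidable [7]. Let $G_1,G_2:\tau_2$ be terms in the variables $a,\vec x$ that compute these polynomials on numerals. Declare a type $i$ and

$$
\begin{aligned}
\mathit{eq}&:\tau_2\to\tau_2\to\tau_2\to\mathit{type}\\
\mathit{mem}&:\tau_2\to\mathit{type}\\
\mathit{refl}&:\Pi u{:}\tau_2.\Pi v{:}\tau_2.\ \mathit{eq}\,u\,v\,v\\
\mathit{sol}&:\Pi a{:}\tau_2.\Pi\vec x{:}\tau_2.\ T_1\to\cdots\to T_m\to\mathit{eq}\,a\,G_1\,G_2\to\mathit{mem}\,a,
\end{aligned}
$$

where $T_j=\mathit{eq}\;x_j\;(\lambda f\,y.x_j\,f\,(f\,y))\;(\lambda f\,y.f\,(x_j\,f\,y))$. Let $\mu$ mark $\vec x$ as well as the strict variables $u$, $v$ and $a$.

If $T_j$ is solved by *refl* with $x_j=\lambda f\,y.t$, then $t[f\,y/y]=f\,t$. Either $t=y$, or $t=f\,t'$ where $t'$ satisfies the same equation. Hence $x_j$ is a numeral.

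For correctness, repeat the induction of Lemma 2. The only new obligation is to show that each $x_j$ is well typed at a use of *sol*. If the derivation of $T_j$ ends with *refl*, then $x_j$ is a numeral. Otherwise it ends with an unmarked clause from the context or the extended signature. The induction hypothesis applies to that clause's premises from left to right. So the instance of $T_j$ is valid, and its first argument $x_j$ is well typed.

For $a\in S$, the query $\mathit{mem}\;\overline a$ costs $m+2$ under $\mu$. Under $\mathsf{str}$, a derivation must check numerals that solve the equation, so its cost exceeds each of their values. A computable bound on this cost would decide $S$ by finite search. ∎

## 7 Conclusion

The translation of Southern and Nadathur can spend a tower of backchaining steps on one premise that is redundant in their own sense. For correct injective deletions, a tower of linear height is the largest possible loss. It first arises at order three, where matching can lift a numeral to a higher type. Their context rule has a threshold of its own: it has no effect on signatures of order at most one, and it can save a triple exponential at order two.

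Two questions remain. First, we have not determined whether Theorem 13 holds for every marking of redundant variables, injective or not. Proposition 14 does not settle this, because its extra marks are justified by other premises. Second, the short derivations of Section 3 still contain very large terms. Turning their savings into running time would require matching on shared representations of those terms.
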